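# WHEN STRONG ADMISSIBILITY FORCES BAYES' RULE

Claude

*Autonomous unpublished manuscript*

An inference assigns to each sample a probability distribution on the parameter space. It is *strongly admissible* if, for every bounded real-valued function $\phi$ of the parameter, its mean of $\phi$ is an admissible estimator under quadratic loss. This criterion has been used to evaluate formal posterior distributions. We give conditions under which it forces an inference to be one. Suppose the data are $n\ge2$ i.i.d. observations from an identifiable family whose densities are positive on a connected open subset of $\mathbb R^k$, jointly continuous, and real analytic in the observation. Then every strongly admissible inference is the formal posterior of a single $\sigma$-finite prior, or else does not depend on the data. Only measurability is assumed of the inference. The conclusion also holds for one observation from a multivariate normal distribution with known covariance. It can fail for other models when $n=1$, and it fails for binomial data at every sample size.

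**1. Introduction.** Many statistical methods respond to data $X=x$ with a probability distribution $Q(d\theta|x)$ on the parameter space. Posterior distributions from proper or improper priors are of this kind. So are fiducial distributions, fractional posteriors [2], and normal or variational approximations to posteriors. As in [8], any such Markov kernel will be called an *inference*. For a bounded real-valued function $\phi$ and quadratic loss, the inference recommends the estimator

$$\hat\phi(x)=\int_\Theta\phi(\theta)\,Q(d\theta|x).\tag{1}$$

We say that $Q$ is *strongly admissible* if all of these estimators are admissible.

For formal posteriors this criterion is due to Eaton [9], who showed that it follows from the recurrence of a certain Markov chain. Methods for verifying recurrence were developed by Hobert and Robert [13], Eaton, Hobert, Jones and Lai [10], and Shea and Jones [14]. All of that work begins with a prior, although the criterion itself mentions none. Is anything lost by restricting attention to formal posteriors?

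Our main result, Theorem 2.1, answers this question for i.i.d. samples of size $n\ge2$ from identifiable models with positive, jointly continuous densities that are analytic on a connected open set. *In such a model, a strongly admissible inference that depends on the data is a formal posterior.* The parameter space may be any Polish space. The inference need not have a density or depend continuously on $x$.

Two bodies of earlier work are close to this result. Complete class theorems show that an admissible estimator is a limit of Bayes estimators [5], a generalized Bayes estimator in suitable exponential family problems [1, 4, 15], or a nonstandard Bayes estimator [7]. They treat one $\phi$ at a time, and the priors they supply may change with $\phi$. Coherence theorems [6, 11, 12] do produce a single prior, sometimes only finitely additive. However, they allow an opponent to combine bets on many functions of $\theta$. Strong admissibility exposes $Q$ only to payoffs of the form $g(x)[\phi(\theta)-\hat\phi(x)]$. These are not closed under addition, so the usual convexity argument does not yield a common prior. Section 6 shows that a common prior can indeed fail to exist.

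EXAMPLE 1.1. Let $X\sim N_p(\theta,I_p)$ with $p\ge3$. It is proved in [10] that the posterior from the prior $(a+\|\theta\|^2)^{-b}d\theta$ is strongly admissible when $a>0$ and $p/2-1\le b\le p/2$. One might prefer something simpler, such as a normal distribution centered at a shrinkage estimator, or the normal distribution with the same mean and covariance as this posterior. One might also raise the likelihood to a power before applying Bayes' rule. By Section 6, no nonsingular normal inference with a nonaffine center is strongly admissible. Neither is a fractional posterior with a positive exponent other than one and a nondegenerate prior. In each case there is a bounded $\phi$ for which (1) can be strictly improved at every $\theta$.

The paper is arranged as follows. Section 2 gives the assumptions and the main theorem. Section 3 reduces strong admissibility to conditions on finitely many parameter values. The proof then divides, much as in the Darmois–Koopman–Pitman theorem, according to whether $Q$ lives on a one-parameter exponential subfamily. If it does not, Section 4 gives a geometric argument. If it does, Section 5 uses Laplace transforms, with one case deferred to the Appendix. Section 6 contains applications and counterexamples.

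**2. Background.**

2.1. *Model, inference and posterior.* Let $\Theta$ be a Polish space and let $\mathcal Y\subseteq\mathbb R^k$ be open and connected. Let $\mu$ be a $\sigma$-finite measure equivalent to Lebesgue measure on $\mathcal Y$. We observe $X=(Y_1,\dots,Y_n)\in\mathcal X=\mathcal Y^n$, where the $Y_i$ are i.i.d. with $\mu$-density $f(\cdot|\theta)$. Write $p_\theta(x)=\prod_i f(y_i|\theta)$.

ASSUMPTION 2.1. The function $f$ is positive and continuous on $\mathcal Y\times\Theta$, and real analytic in $y$ for each $\theta$. Distinct values of $\theta$ give distinct densities.

This covers normal models with unknown mean and covariance, the gamma, beta and Weibull families, Student and logistic location-scale families, and identifiable finite normal mixtures. On $\mathcal X$, "a.e." refers to Lebesgue measure. We often use the fact that the level sets of a nonconstant analytic function are null.

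An inference $Q$ is a *formal posterior* if there is a $\sigma$-finite measure $\nu$ such that, for a.e. $x$,

$$0<m_\nu(x)=\int p_\theta(x)\,\nu(d\theta)<\infty\quad\text{and}\quad Q(d\theta|x)=\frac{p_\theta(x)\,\nu(d\theta)}{m_\nu(x)}.$$

Proper priors are included. An inference is *data-free* if $Q(\cdot|x)$ is the same measure for a.e. $x$.

2.2. *Strong admissibility.* The risk of an estimator $\delta$ of $\phi$ is $r(\delta,\theta)=E_\theta(\delta(X)-\phi(\theta))^2$.

DEFINITION 2.1. The inference $Q$ is *strongly admissible* if $\hat\phi$ is admissible for every bounded Borel function $\phi:\Theta\to\mathbb R$.

The sampling distributions are equivalent. Hence, if $\delta'$ dominates a bounded $\delta$, then $(\delta+\delta')/2$ has strictly smaller risk than $\delta$ at every $\theta$. Admissibility therefore agrees here with the almost-$\nu$-admissibility used in [10], for any nonzero $\nu$.

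THEOREM 2.1. *Suppose Assumption 2.1 holds and $n\ge2$. Then every strongly admissible inference is a formal posterior or is data-free.*

Admissibility enters the proofs through the following elementary lemma.

LEMMA 2.1. *Let $\phi$ and $\delta$ be bounded.*

(a) *Suppose $g$ is bounded and not a.e. zero, $c>0$, and $E_\theta[g(\phi(\theta)-\delta)]\ge cE_\theta|g|$ for all $\theta$. Then $\delta$ is inadmissible.*

(b) *If $\delta$ is inadmissible, there is a bounded $g$ with $E_\theta[g(\phi(\theta)-\delta)]>0$ for all $\theta$.*

PROOF. We have $r(\delta+g,\theta)-r(\delta,\theta)=E_\theta g^2-2E_\theta[g(\phi(\theta)-\delta)]$. For (a), replace $g$ by a small positive multiple. For (b), truncate a dominating estimator to $[\inf\phi,\sup\phi]$ and write the result as $\delta+g$. □

**3. A reduction argument.** In Sections 3–5 and the Appendix, the hypotheses of Theorem 2.1 hold and $Q$ is strongly admissible.

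For $D\subseteq\mathcal Y$, call a function on $D^n$ *positive definite* if it is nonnegative and, for fixed $y_3,\dots,y_n$, is a positive semidefinite kernel in $(y_1,y_2)$. Products $\prod_i\xi(y_i)$ with $\xi\ge0$ have this property, as do their positive combinations and pointwise limits. Our first lemma is a local form of the separation argument behind complete class theorems.

LEMMA 3.1. *Let $\phi$ be bounded, Borel and zero off a compact set $K$. Let $E\subset\mathcal X$ be finite. Suppose that for each $x\in E$ there are sets $B_{x,j}$ of positive measure with*

$$\sup_{x'\in B_{x,j}}\big(\|x'-x\|+|\hat\phi(x')-\hat\phi(x)|\big)\to0\quad\text{as }j\to\infty.$$

*Then there are finitely supported measures $\pi_j$ on $\Theta$ and a probability vector $m$ on $E$ such that, for $x\in E$,*

$$\int\phi(\theta)p_\theta(x)\,d\pi_j\to\hat\phi(x)m(x),\qquad\limsup_j\int_Kp_\theta(x)\,d\pi_j\le m(x).\tag{2}$$

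*If $D^n\subseteq E$ and $\hat\phi$ is continuous at each point of $D^n$, we can arrange that $m$ is positive definite on $D^n$. If also $\phi=I_K$, the same holds for $(1-\hat\phi)m$.*

PROOF. Fix a large $j$. Put $\chi_x=I_{B_{x,j}}/\mu^n(B_{x,j})$ and $\gamma(\theta)=\sum_xE_\theta\chi_x$. The origin lies in the closed convex hull of the vectors

$$\big(E_\theta[\chi_x(\phi(\theta)-\hat\phi)]/\gamma(\theta)\big)_{x\in E},\qquad\theta\in\Theta.$$

Otherwise, separation gives $g=\sum c_x\chi_x$ with $E_\theta[g(\phi(\theta)-\hat\phi)]\ge\gamma(\theta)$ for all $\theta$, contrary to Lemma 2.1(a). So there is a finitely supported $\pi_j$ with

$$\int\gamma\,d\pi_j=1,\qquad\Big|\int E_\theta[\chi_x(\phi(\theta)-\hat\phi)]\,d\pi_j\Big|\le1/j\quad(x\in E).$$

Let $m$ be a subsequential limit of the probability vectors $m_j(x)=\int E_\theta\chi_x\,d\pi_j$. Since $E_\theta\chi_x/p_\theta(x)\to1$ uniformly on $K$, (2) follows.

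For $x\in D^n$, take $B_{x,j}$ to be the product of the balls of radius $1/j$ about its coordinates. Then $E_\theta\chi_x$ has the form $\prod_i\xi(y_i)$, so $m$ is positive definite. When $\phi=I_K$, the part of $m_j$ coming from $\Theta\setminus K$ converges to $(1-\hat\phi)m$. □

By tightness of a mixture of the measures $Q(\cdot|x)$, there are compact sets $K_1\subseteq K_2\subseteq\cdots$ with $Q(\bigcup K_l|x)=1$ a.e. Choose successively finer countable Borel partitions of $\bigcup K_l$. We require that the cells of the $j$th partition have diameter at most $1/j$ and that each $K_l$ is a finite union of them. Let $A_j(t)$ be the cell of the $j$th partition containing $t$.

Map $x$ to $(x,(Q(A|x))_A)$, where $A$ ranges over all cells. This map takes values in a separable metric space. Call $x$ *regular* if its image lies in the support of the image measure and $Q(\bigcup K_l|x)=1$. Almost every $x$ is regular. Lemma 3.1 applies whenever $E$ consists of regular points and $\phi$ is a finite linear combination of indicators of cells.

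LEMMA 3.2. *The measures $Q(\cdot|x)$, for regular $x$, are equivalent.*

PROOF. Let $x,x'$ be distinct regular points, and take $K=K_l$ with $Q(K|x)>0$. Let $C$ bound $p_\theta(x')/p_\theta(x)$ and its reciprocal on $K$. Let $A\subseteq K$ be a finite union of cells, and suppose $N>0$ satisfies $NQ(A|x)<Q(K|x)$.

Apply Lemma 3.1 to $E=\{x,x'\}$ and $\phi=NI_A-I_K$, for which $\hat\phi(x)<0$. If $m(x')=0$, then (2) gives $\pi_j(K)\to0$ and hence $m(x)=0$. Thus $m(x')>0$. Also,

$$\hat\phi(x')m(x')\le C\limsup_jN\int_Ap_\theta(x)\,d\pi_j\le C\limsup_j\int_Kp_\theta(x)\,d\pi_j\le C^2m(x').$$

Therefore $NQ(A|x')\le C^2+1$, and varying $N$ gives

$$Q(A|x')\le(C^2+1)\,Q(A|x)/Q(K|x).$$

This extends to all Borel $A\subseteq K$ by the monotone class theorem. Since $l$ can be arbitrarily large, $Q(\cdot|x')\ll Q(\cdot|x)$. □

Fix a regular $x_0$, put $\rho=Q(\cdot|x_0)$, and define

$$q_t(x)=\lim_j\frac{Q(A_j(t)|x)}{\rho(A_j(t))}.\tag{3}$$

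For regular $x$, martingale convergence shows that $t\mapsto q_t(x)$ is a $\rho$-a.e. positive density of $Q(\cdot|x)$. By Fubini's theorem there is a Borel set $S$ with $\rho(S)=1$ such that, for each $t\in S$, the denominators in (3) are positive and the limit exists in $(0,\infty)$ for a.e. $x$. Later we may change $Q$ on a null set, keeping $\rho$ fixed.

The next result is the main tool. It comes from estimating functions with narrow peaks at a few parameter values.

THEOREM 3.1. *Let $t_1,\dots,t_l\in S$ be distinct, and let $v=\sum a_iq_{t_i}$ with nonzero real $a_i$. There is a probability vector $b$ such that $u=\sum a_ib_ip_{t_i}$ satisfies $uv\ge0$ a.e.*

*Suppose also that, at each point of $D^n$, the function $Q(A|\cdot)$ is continuous for every cell $A$, the limits $q_{t_i}$ exist and are finite, and $v\ne0$. Then $b$ can be chosen so that, in addition, $u/v$ is positive definite on $D^n$.*

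PROOF. Let $E$ consist of finitely many regular points at which the $q_{t_i}$ exist and are finite and $v\neq0$. For the second assertion, add $D_0^n$ for a finite $D_0\subseteq D$. Apply Lemma 3.1 to

$$\phi_j=\sum_ia_iI_{A_j(t_i)}/\rho(A_j(t_i)).$$

The measures in (2) have bounded mass on these cells. Passing to a subsequence, we obtain $b_{ij}\ge0$ and a probability vector $m^{(j)}$ with

$$\sum_ia_ib_{ij}p_{t_i}(x)[1+\varepsilon_{ij}(x)]=\hat\phi_j(x)m^{(j)}(x),\qquad x\in E.$$

As $j\to\infty$, we have $\varepsilon_{ij}(x)\to0$ by continuity in $\theta$, and $\hat\phi_j\to v$ on $E$. Rescale so that $\sum_ib_{ij}+\sum_xm^{(j)}(x)=1$ and take a subsequential limit $(b,m)$. Then $u=vm$ on $E$. If $b=0$, then $m=0$, which is impossible. So $b$ can be normalized.

The probability vectors $b$ for which $u/v$ is nonnegative on $E$ and positive definite on $D_0^n$ thus form a nonempty compact set. These sets shrink as $E$ and $D_0$ grow, so they have a common point. □

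For distinct $s,t\in S$, let $\ell_{st}=\log(p_t/p_s)$. This is a nonconstant analytic function. Let $I_{st}$ be the interior of its range.

COROLLARY 3.1. *There is a nondecreasing, right-continuous $F_{st}:I_{st}\to\mathbb R$ with $\log(q_t/q_s)=F_{st}(\ell_{st})$ a.e.*

PROOF. Apply Theorem 3.1 to $q_t-rq_s$ for each rational $r>0$. This gives $c_r\in[-\infty,\infty]$ such that, outside one null set, $q_t/q_s>r$ implies $\ell_{st}>c_r$, and $q_t/q_s<r$ implies $\ell_{st}<c_r$. Outside that set, $q_t/q_s$ is therefore a nondecreasing function of $\ell_{st}$. Extend this function monotonically to $I_{st}$ and adjust it at its countably many jumps. □

Write $s\sim t$ if $q_s/p_s$ and $q_t/p_t$ are a.e. proportional.

LEMMA 3.3. *If $s\sim t$ for all $s,t\in S$, then $Q$ is a formal posterior. If all the $q_t$ are a.e. proportional on an open set $O$, then $Q$ is a.e. constant on $O$.*

PROOF. In the first case, fix $s$ and put $m=p_s/q_s$. Then $q_t=c(t)p_t/m$ a.e., where $c(t)=\int q_tm\,d\mu^n$ is Borel, positive and finite. By Fubini's theorem, $Q$ is the formal posterior of $c(t)\rho(dt)$. In the second case, the same argument shows that $Q(\cdot|x)$ is proportional to a fixed measure for a.e. $x\in O$. □

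**4. Three noncollinear parameter values.** Call $t_0,t_1,t_2\in S$ *collinear* if the functions $1$, $\ell_{t_0t_1}$ and $\ell_{t_0t_2}$ are linearly dependent. This means that the three densities belong to a one-parameter exponential family.

THEOREM 4.1. *If $S$ contains a noncollinear triple, then $Q$ is a formal posterior or is data-free.*

PROOF. Fix such a triple and abbreviate the subscript $t_i$ to $i$. The map $L=(\ell_{01},\ell_{02})$ has the form $L(x)=\sum_iL_1(y_i)$. The ranges of the derivatives of $L_1$ together span $\mathbb R^2$, since no nontrivial combination of its coordinates is constant. Because $n\ge2$, the derivative of $L$ has rank two somewhere. The set $\mathcal X^*$ on which it has rank two is thus the complement of the zero set of a nonzero analytic function.

*Step* 1: *the local form of $Q$.* Let $O$ be a connected component of $\mathcal X^*$. The set $L(O)$ is open and connected, and its subsets of positive measure have preimages of positive measure. Corollary 3.1 therefore gives Pexider's equation

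$$F_{01}(a)+F_{12}(a'-a)=F_{02}(a')\quad\text{for a.e. }(a,a')\in L(O).$$

Differentiation in the sense of distributions shows that the three functions are locally affine with a common slope. Hence there are $\alpha\ge0$ and $c_1,c_2>0$ such that

$$q_i/q_0=c_i(p_i/p_0)^\alpha\quad\text{a.e. on }O,\qquad i=1,2.\tag{4}$$

Put $\Pi=(p_1/p_0,p_2/p_0)$, so that $\Pi(O)$ is open. Suppose $\alpha>0$. Choose $a>0$ so that $c_1\xi_1^\alpha+c_2\xi_2^\alpha-a$ vanishes at some $\xi\in\Pi(O)$, and apply Theorem 3.1 to $v=q_1+q_2-aq_0$. It gives a nonzero affine function of $\xi$ whose product with $c_1\xi_1^\alpha+c_2\xi_2^\alpha-a$ is nonnegative on $\Pi(O)$. The affine function must vanish on an arc of the curve $c_1\xi_1^\alpha+c_2\xi_2^\alpha=a$. That arc is straight only when $\alpha=1$. Thus $\alpha\in\{0,1\}$.

*Step* 2: *$\alpha=1$ on some component $O$.* Put $\Pi'=(q_1/(c_1q_0),q_2/(c_2q_0))$, so that $\Pi'=\Pi$ a.e. on $O$. Let $\Lambda$ be an affine function with nonzero rational coefficients whose zero line meets $\Pi(O)$. Theorem 3.1, with $v=q_0\Lambda(\Pi')$, gives a nonzero affine $\Lambda'$ such that $\Lambda'(\Pi)\Lambda(\Pi')\ge0$ a.e. Restricting to $O$ shows that $\Lambda'$ is a positive multiple of $\Lambda$.

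Consequently, for a.e. $x$, no such line strictly separates $\Pi(x)$ from $\Pi'(x)$. Any two distinct points of the plane are strictly separated by one of these lines. So $\Pi=\Pi'$ a.e. on $\mathcal X$, and $t_0\sim t_1\sim t_2$.

For any other $t\in S$, one of the triples $(t_0,t_1,t)$ and $(t_0,t_2,t)$ is noncollinear. Its exponent in (4) is one, so $t\sim t_0$. By Lemma 3.3, $Q$ is a formal posterior.

*Step* 3: *$\alpha=0$ on every component.* We first show that $Q$ is a.e. constant on each component $O$. Take $t\in S\setminus\{t_0,t_1,t_2\}$. On $O$, the ratio $q_t/q_0$ is a.e. a nondecreasing function of each of $\ell_{0t}$, $\ell_{1t}$ and $\ell_{2t}$.

Suppose that both $\{q_t/q_0>r\}$ and its complement have positive measure in $O$. Up to null sets, these equal $\{\ell_{it}>a_i\}$ and $\{\ell_{it}<a_i\}$ for each $i=0,1,2$ and suitable $a_i$. Let $C_+$ and $C_-$ be the supports in $O$ of Lebesgue measure restricted to the two sets. They are closed in $O$ and cover it. On $C_+\cap C_-$ we have $\ell_{it}=a_i$ for all $i$, so $L$ is constant there. A fiber of $L$ thus disconnects $O$. This is impossible, since the fiber is a closed submanifold of codimension two. Hence $q_t/q_0$ is a.e. constant on $O$, and Lemma 3.3 applies.

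It remains to prove that every $F_{st}$ is constant. Suppose $F_{st}$ is not constant in any neighborhood of some $c\in I_{st}$, and write $\ell_{st}(x)=\sum_i\lambda(y_i)$. The closures of $\{\lambda>c/n\}$ and $\{\lambda<c/n\}$ cover the connected set $\mathcal Y$, so they meet. Let $U$ be an open ball about a common point, with compact closure in $\mathcal Y$.

The components of a semianalytic set form a locally finite family ([3], Corollary 2.7). Applied to $\mathcal X^*$, this shows that $Q$ takes only finitely many values on $U^n$, apart from a null set. Finitely many ratios $q_{t'}/q_{s'}$ distinguish these values. On $U^n$, each is a.e. a monotone function of $\ell_{s't'}$ with finitely many values. We may therefore choose a version of $Q$ that is locally constant on $U^n$ outside finitely many level sets of the $\ell_{s't'}$. Likewise, $\exp F_{st}$ equals some $r_0$ just below $c$ and some $r_1>r_0$ just above $c$.

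Choose $y,y'\in U$ with $\lambda(y)=c/n-\varepsilon$ and $\lambda(y')=c/n+\varepsilon'$, where $\varepsilon,\varepsilon'>0$ are small and

$$(n-2)\varepsilon/2<\varepsilon'<(n-1)\varepsilon.$$

These are open conditions, so we can also require that $\{y,y'\}^n$ avoids the exceptional level sets. Fix the last $n-2$ coordinates at $y$. Then $\ell_{st}<c$ at $(y,y)$ and $(y,y')$, while $\ell_{st}>c$ at $(y',y')$.

Apply Theorem 3.1 with $D=\{y,y'\}$ and $v=q_t-rq_s$, where $r_0<r<r_1$. Since $v$ changes sign at level $c$, the function $u$ is a positive multiple of $p_t-e^cp_s$. So $m=(p_t-e^cp_s)/v$ satisfies

$$m(y,y')^2\le m(y,y)\,m(y',y').$$

As $r\downarrow r_0$, the left side has exact order $(r-r_0)^{-2}$ and the right side has order $(r-r_0)^{-1}$. This contradiction shows that every $F_{st}$ is constant, so $Q$ is data-free. □

**5. The exponential family case.** Now suppose that all triples in $S$ are collinear. If $S$ has one point, there is nothing to prove. Otherwise fix distinct $s_0,s_1\in S$ and put $T=\log[f(\cdot|s_1)/f(\cdot|s_0)]$. Then

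$$f(y|t)=f(y|s_0)\exp\{\beta(t)T(y)-\kappa(t)\},\qquad t\in S,$$

where $\beta$ is continuous and injective. We identify $t\in S$ with the real number $\beta(t)$. Let $z=\sum_iT(y_i)$, and let $I$ be the interior of its range. Nothing further is assumed about the model outside $S$.

5.1. *Laplace transforms.* We need two classical facts.

The Bernstein–Widder theorem [16] states that if $F$ is continuous on an open interval and the kernel $F((a+a')/2)$ is positive semidefinite, then $F(z)=\int e^{\theta z}\pi(d\theta)$ there for a unique positive measure $\pi$ on $\mathbb R$. We call such a function a *Laplace transform*.

Landau's theorem ([17], Chapter II, Section 5) states that a finite endpoint of the interval of convergence of a Laplace transform is a singular point. In particular, a Laplace transform that continues analytically along all of $\mathbb R$ is entire.

We first choose a convenient version of $Q$. By Corollary 3.1, $q_t/q_{s_0}=\Psi_t(z)$ a.e., where $\Psi_t$ is positive, monotone and right-continuous. It is Borel in $t$, being the limit of averages of $q_t/q_{s_0}$ over the sets $\{z<\sum T(y_i)<z+1/j\}$. The integral $N(z)=\int\Psi_t(z)\rho(dt)$ is finite on a dense subset of $I$, and $\Psi_t(z)\le\Psi_t(z')+\Psi_t(z'')$ when $z'<z<z''$. So $N$ is locally bounded and right-continuous. From now on we use the version

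$$Q_z(dt)=q_t(z)\rho(dt),\qquad q_t(z)=\Psi_t(z)/N(z).$$

The integrals of $\Psi_t(z)$ over $\{t>0\}$ and $\{t<0\}$ are monotone in $z$. Hence $Q_z$ is continuous in total variation outside a countable set. Choose $z_0$ so that $(z_0+\mathbb Q)\cap I$ avoids this set. Remove a $\rho$-null set from $S$ so that (3) holds at all of these points. Let $D$ contain one point $y$ with $T(y)=\tau$ for each $\tau\in(z_0/n+\mathbb Q)\cap(I/n)$.

LEMMA 5.1. *Let $v=\sum a_jq_{t_j}$, with distinct $t_j\in S$ and nonzero real $a_j$, and suppose $v\not\equiv0$. Then there are a probability vector $b$ and a Laplace transform $M$ such that*

$$v(z)M(z)=\sum_ja_jb_je^{t_jz},\qquad z\in I.\tag{5}$$

PROOF. First take $v=q_t$ and put $M=e^{tz}/q_t$. Division by the product $p_{s_0}$ preserves positive definiteness. So Theorem 3.1 shows that $M(\tau+\tau'+c)$ is a positive semidefinite kernel on $T(D)$ whenever $c$ is a sum of $n-2$ elements of $T(D)$. By right continuity, the same is true on $I/n$.

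Thus $\log M$ is midpoint convex and locally bounded on $2I/n+c$, and hence continuous. By the Bernstein–Widder theorem, $M$ is a Laplace transform there. These intervals cover $I$, and uniqueness gives a single representing measure. In particular, every $q_t$ is analytic on $I$.

A general $v$ now has isolated zeros. Choose $D'\subseteq D$ so that $T(D')$ is dense in $I/n$ and its $n$-fold sums avoid these zeros. This can be done one point at a time, since each step excludes only a locally finite subset of $I/n$. Theorem 3.1 gives $b$ for which the meromorphic function $M$ defined by (5) has the same kernel property on $T(D')$.

If $M$ had a pole in $I$, we could write it as $\tau+\tau'+c$, with $\tau,\tau'\in I/n$ and with neither $2\tau+c$ nor $2\tau'+c$ a pole. Approximating $\tau,\tau'$ from $T(D')$ would then contradict the Cauchy–Schwarz inequality. So $M$ is continuous, and the Bernstein–Widder theorem applies again. □

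In particular, $q_t=e^{tz}/M_t$ for a Laplace transform $M_t$. By Scheffé's theorem, $Q_z$ is continuous on all of $I$. Each $q_t$ extends meromorphically to the strip $\Sigma=I+\mathrm i\mathbb R$, and (5) persists there.

Let $V$ be the real linear span of the functions $q_t$, $t\in S$. If $\dim V=1$, then $Q$ is data-free. The case $\dim V=2$ is treated in the Appendix.

5.2. *The case when $\dim V\ge3$.* Put $H_{st}=q_t/q_s$.

LEMMA 5.2. *Suppose $\dim V\ge3$, and let $s<t$ belong to $S$. Then*

$$h_{st}(z)=\log H_{st}(z)-(t-s)z$$

*extends holomorphically from $I$ to $\Sigma$ with period $2\pi\mathrm i/(t-s)$. It is real on the line $\operatorname{Im}z=\pi/(t-s)$, and*

$$0<\operatorname{Im}h_{st}(z)+(t-s)\operatorname{Im}z<\pi\quad\text{when }0<\operatorname{Im}z<\pi/(t-s).\tag{6}$$

PROOF. Write $\eta=\operatorname{Im}z$. Let $\Sigma'$ be $\Sigma$ without the isolated zeros of the two or three functions $M_t$ under discussion.

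Suppose $H_{st}$ is nonconstant and takes a real value $r$ at $z\in\Sigma'$. Then $r\neq0$, and (5) with $v=q_t-rq_s$ gives

$$b_1e^{tz}=rb_2e^{sz}.\tag{7}$$

So $e^{(t-s)z}$ is real and has the sign of $r$. Hence $\operatorname{Im}H_{st}$ has a constant sign $\sigma_{st}(\eta)$ on each band $j\pi<(t-s)\eta<(j+1)\pi$. Put

$$\epsilon_{st}(\eta)=\sigma_{st}(\eta)\operatorname{sign}\sin((t-s)\eta).$$

Since $H_{st}$ is nondecreasing on $I$, we have $\epsilon_{st}=1$ on the band with $j=0$.

Now take $t_0<t_1<t_2$ with $q_{t_0},q_{t_1},q_{t_2}$ linearly independent, and again abbreviate subscripts. Consider $z\in\Sigma'$ at which none of the three sines vanishes. The complex numbers $q_{t_j}(z)$ satisfy a real linear relation, unique up to a factor, whose coefficients have signs $(\sigma_{12},-\sigma_{02},\sigma_{01})$. The same holds for the numbers $e^{t_jz}$, with the signs of the sines in place of the $\sigma$'s. Applying (5) to the first relation shows that the two sign patterns agree up to a common sign. Thus

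$$\epsilon_{01}=\epsilon_{02}=\epsilon_{12}.$$

The function $\epsilon_{01}$ does not change at $\eta=\pi/(t_2-t_0)$. So $\sigma_{02}$ does change there, and $H_{02}$ is real on that line. Reflection in this line and in the real axis gives $\epsilon_{02}\equiv1$. The other two functions are therefore also identically one.

Because $\dim V\ge3$, every pair with nonconstant ratio belongs to such a triple. For such a pair, taken in either order, $\operatorname{Im}H_{st}$ has the sign of $\sin((t-s)\eta)$. If $H_{st}$ were constant for some $s\ne t$, we could choose $t'$ with $H_{st'}$ nonconstant. Then $\sin((t'-s)\eta)$ and $\sin((t'-t)\eta)$ would have the same sign for almost all $\eta$, which is false. So the sign rule holds for every pair.

Near a zero or a pole, $H_{st}$ would take both positive and negative values. By (7) these occur on different horizontal lines, a fixed distance apart. Hence there are no zeros or poles, and $h_{st}$ is holomorphic. The sign rule gives (6). On $\eta=\pi/(t-s)$, the function $H_{st}$ is real, and it is negative by (7). Thus $h_{st}$ is real on this line as well as on $I$, and reflection gives the period. □

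THEOREM 5.1. *If $\dim V\ge3$, then $Q$ is a formal posterior.*

PROOF. By Lemma 3.3, it suffices to show that every $h_{st}$ is constant. Set $h_{ts}=-h_{st}$, so that $h_{st}=h_{st'}+h_{t't}$ for distinct $s,t,t'$.

*Suppose $S$ is infinite.* Periodicity gives a Laurent expansion

$$h_{st}(z)=\sum_{\omega\in(t-s)\mathbb Z}c_{st}(\omega)e^{\omega z}.$$

Put $c_{st}(\omega)=0$ for all other real $\omega$. Each coefficient is the mean of $h_{st}e^{-\omega z}$ along a vertical line, so $c_{st}=c_{st'}+c_{t't}$.

Choose a strictly monotone sequence $t_j\in S$, with limit $t_\infty\in[-\infty,\infty]$. If $\omega\ne0$ and $s\ne t_\infty$, then $\omega/(t_j-s)$ is eventually strictly monotone and has a finite limit. It is therefore eventually not an integer, so $c_{st_j}(\omega)=0$ for large $j$. It follows that $h_{st}$ is constant whenever $s,t\ne t_\infty$.

If $s=t_\infty$ belongs to $S$, then $\operatorname{Im}h_{st_j}$ does not depend on $j$. Letting $j\to\infty$ in (6) shows that this harmonic function has one sign on the upper half of $\Sigma$. It vanishes on an interior line, so it is identically zero. Hence $h_{st_j}$ is constant too.

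*Suppose $S$ is finite.* Its points are then atoms of $\rho$. For a nonempty proper subset $A\subset S$, apply Lemma 3.1 with $K=A$ and $\phi=I_A$ on the sets $D_0^n$, with $D_0\subset D$ finite. As in the proof of Theorem 3.1, compactness gives a single function $u_A=\sum_{t\in A}b_te^{tz}$, with $b$ a probability vector, for which

$$L_A(z)=u_A(z)\,Q_z(S\setminus A)/Q_z(A)$$

is positive definite on $D^n$. As in Lemma 5.1, $L_A$ is the Laplace transform of a nonzero positive measure.

Now $L_AL_{S\setminus A}=u_Au_{S\setminus A}$. The convolution of the two representing measures has finite support, so each of them does. Taking $A=\{t\}$ shows that

$$M_t=\rho(\{t\})\,(e^{tz}+L_{\{t\}})$$

is a finite sum of exponentials with positive coefficients. Thus $q_t$ is meromorphic on $\mathbb C$, and finite and positive on $\mathbb R$.

Fix $s<t$. By periodicity, $H_{st}(z)=\Phi(e^{(t-s)z})$, where $\Phi$ is nonconstant and meromorphic on $\mathbb C\setminus\{0\}$ and positive on $(0,\infty)$. Let $r\ne0$ be real and outside $\Phi((0,\infty))$. Then $v=q_t-rq_s$ has no real zeros, so Landau's theorem shows that $M$ in (5) is entire. Exclude the countably many values that $H_{st}$ takes at zeros of $M_sM_t$. For every remaining $r$, (7) holds wherever $H_{st}(z)=r$. So $\Phi(\zeta)=r$ has at most one solution, and any solution is real with the sign of $r$.

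This applies to all but countably many negative $r$. By Picard's theorem $\Phi$ is rational, and its degree must be one. It then omits only two values on $\mathbb C\setminus\{0\}$. Applying the preceding conclusion to positive $r$ shows that the interval $\Phi((0,\infty))$ has countable complement in $(0,\infty)$, and so equals $(0,\infty)$. Since $\Phi$ is increasing, $\Phi(\zeta)=c\zeta$. Hence $h_{st}$ is constant. □

Theorems 4.1 and 5.1, together with Proposition A.1 of the Appendix, prove Theorem 2.1.

**6. The multivariate normal mean and other examples.** We first return to Example 1.1.

THEOREM 6.1. *Let $X\sim N_p(\theta,I_p)$, with $\theta\in\mathbb R^p$ and $p\ge1$. Every strongly admissible inference is a formal posterior or is data-free. In particular, suppose $N_p(a(x),C(x))$ is strongly admissible, with $C(x)$ nonsingular. Then, up to null sets, $C$ is constant and either $a$ is constant or $a(x)=Cx+b$.*

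PROOF. Write $X=(Y_1+Y_2)/2$ with $Y_1,Y_2$ i.i.d. $N_p(\theta,2I_p)$. By the Rao–Blackwell theorem, an admissible estimator based on $X$ remains admissible when $(Y_1,Y_2)$ is observed. So Theorem 2.1 applies. For a formal posterior, the logarithm of $dQ(\cdot|x)/dQ(\cdot|x')$ equals $\theta^{T}(x-x')$ plus a term free of $\theta$. Comparing quadratic and linear terms gives the last assertion. □

Any other known nonsingular covariance reduces to this case by a linear change of variables.

COROLLARY 6.1. *Suppose Assumption 2.1 holds with $n\ge2$, or the model is that of Theorem 6.1. Let $\nu$ be a nonzero $\sigma$-finite measure not concentrated at one point, and let $\alpha>0$, $\alpha\ne1$. If $Q(d\theta|x)\propto p_\theta(x)^\alpha\nu(d\theta)$ defines an inference, it is not strongly admissible.*

PROOF. Otherwise $p_\theta(x)^{\alpha-1}$ or $p_\theta(x)^\alpha$ would factor almost everywhere into a function of $\theta$ and a function of $x$. Two distinct parameter values would then have the same density. □

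The data-free alternative cannot be removed from Theorem 2.1. Once it is included, the compact connected case has an exact answer.

THEOREM 6.2. *Suppose Assumption 2.1 holds and $\Theta$ is connected. Then every data-free inference is strongly admissible. If also $\Theta$ is compact and $n\ge2$, an inference is strongly admissible if and only if it is data-free or is the posterior of a proper prior.*

PROOF. Let $Q=\rho$ and $c=\int\phi\,d\rho$. If $c$ is inadmissible, Lemma 2.1(b) gives a bounded $g$ with $(\phi(\theta)-c)E_\theta g>0$ for all $\theta$. The function $E_\theta g$ is continuous and never zero, so it has one sign. Then $\phi-c$ has one strict sign, contrary to the definition of $c$.

If $\Theta$ is compact, $m_\nu(x)<\infty$ forces $\nu$ to be finite, so necessity follows from Theorem 2.1. Proper Bayes estimators are unique a.e., and hence admissible. □

For noncompact $\Theta$, Theorem 2.1 does not say which improper priors are strongly admissible. That is the question addressed by the Markov chain methods of [9, 10].

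The next two examples show that Theorem 2.1 extends neither to $n=1$ nor to discrete data.

EXAMPLE 6.1. Take one observation from $\omega N(a,\sigma^2)+(1-\omega)N(a',\sigma^2)$, where $0<\omega<1$, $a<a'$ and $\sigma>0$ are unknown. Assumption 2.1 holds. Fix distinct parameter values $s,t$ and $0<\alpha<1$, and put $\Lambda=p_t/p_s$. Let $Q$ give mass $w=\Lambda^\alpha/(1+\Lambda^\alpha)$ to $t$ and the rest to $s$. This inference is neither data-free nor a formal posterior. We show that it is strongly admissible.

Suppose $g$ is as in Lemma 2.1(b). Taking $\theta=s$ shows that $\phi(s)\ne\phi(t)$. After an affine change we may assume $\phi(s)=0$ and $\phi(t)=1$, so that $\hat\phi=w$. Then

$$\int gwp_s<0<\int g(1-w)p_t,\tag{8}$$

and $g$ takes both signs. Let $y_+,y_-$ be Lebesgue points with $g(y_+)>0>g(y_-)$. Center the two components at these points and, for small $\sigma$, choose $\omega$ so that $E_\theta g=0$. Then $E_\theta[gw]<0$. Letting $\sigma\to0$ gives $w(y_+)\le w(y_-)$.

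Hence $g(\Lambda^{1-\alpha}-c)\le0$ a.e. for some $c>0$. Since $(1-w)p_t=\Lambda^{1-\alpha}wp_s$, we obtain $\int g(1-w)p_t\le c\int gwp_s$, contradicting (8).

EXAMPLE 6.2. Let $X$ be binomial with $n\ge1$ trials and odds $\lambda\in(0,\infty)$. Let $\rho$ have density $6(\lambda-1)(2-\lambda)$ on $[1,2]$, and put

$$Q(d\lambda|x)=[1+\varepsilon x(\lambda-3/2)]\,\rho(d\lambda).$$

For small $\varepsilon>0$, this is neither data-free nor a formal posterior. We show that it is strongly admissible.

Here $\hat\phi(x)=a+bx$, with $a=\int\phi\,d\rho$ and $b=\varepsilon\int(\lambda-3/2)\phi\,d\rho$. If $\hat\phi$ is inadmissible, the argument of Lemma 2.1(b) gives a nonzero polynomial $G$ of degree at most $n$ with

$$G(\lambda)[\phi(\lambda)-a]>b\lambda G'(\lambda),\qquad\lambda>0.\tag{9}$$

This is unchanged when both $G$ and $\phi$ change sign. Write $R=\lambda G'/G=\sum_j\lambda/(\lambda-\zeta_j)$, where the $\zeta_j$ are the roots of $G$. The Cauchy transform of a Lipschitz function supported on $[1,2]$ is bounded on $\mathbb C\setminus[1,2]$. So the integrals involving $R$ below are bounded by a constant $C$ depending only on $n$.

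If $G$ has no zero in $[1,2]$, assume it is positive there. Integrate $\phi-a>bR$ against $[1\pm(\lambda-3/2)]\rho(d\lambda)$, choosing the sign so that $\pm b\le0$. This gives $-|b|/\varepsilon>-C|b|$, which is false for $\varepsilon<1/C$.

Suppose instead that $G(c)=0$ for some $c\in[1,2]$. By (9), $bG'<0$ at every positive zero, so $c$ is simple and is the only one. Assume $G'(c)>0$, so that $b<0$. Integrating $(\lambda-c)(\phi-a)>b(\lambda-c)R$ against $\rho$ gives $1/\varepsilon<\int(\lambda-c)R\,d\rho\le C$. This is again false.

REMARK 6.1. The exceptions depend on $\phi$ being real-valued. Suppose Assumption 2.1 holds with $n\ge1$, and $\hat\phi$ is admissible for every bounded $\mathbb R^2$-valued $\phi$ under summed squared error. Lemma 3.1 holds for such $\phi$ with the same proof, apart from the assertions about $D^n$, which are not needed. Put a peak at $s$ in the first coordinate and a peak at $t$ in the second. The proof of Theorem 3.1 then gives $q_sm=b_1p_s$ and $q_tm=b_2p_t$ on $E$, with a common $m$. Hence $s\sim t$, and $Q$ is a formal posterior.

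## APPENDIX: THE CASE WHEN $\dim V=2$.

The notation of Section 5 remains in force.

PROPOSITION A.1. *If $\dim V=2$, then $Q$ is data-free or is the posterior of a two-point prior.*

Assume that $Q$ is not data-free. The measures $Q_z$ then span a two-dimensional space. The probability measures in that space form a segment, with endpoints $\nu_0$ and $\nu_1$. So

$$Q_z=(1-w(z))\nu_0+w(z)\nu_1,$$

where $w:I\to[0,1]$ is analytic and nonconstant. Write $\nu_j(\psi)=\int\psi\,d\nu_j$.

Neither endpoint dominates a positive multiple of the other, since otherwise the segment could be extended. By separation, the convex cone of pairs $(\nu_0(\psi),\nu_1(\psi))$, for bounded Borel $\psi\ge0$, contains $(0,\infty)^2$. By adding a small constant, we see that every point of $(0,\infty)^2$ arises from a bounded $\psi$ with $\inf_\Theta\psi>0$.

LEMMA A.1. *Let $G(\lambda)=\sum_jg_j\lambda^j$ be a polynomial of degree $2N$ that is positive on $\mathbb R$. Let $z\in I$ and $h>0$ satisfy $z+nNh\in I$. Put*

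$$W(\theta)=\sum_jg_je^{jh\theta}w(z+jh),\qquad R(\theta)=W(\theta)/G(e^{h\theta}).$$

*Then*

$$\nu_0(R)\,\nu_1(1-R)\ge0.\tag{10}$$

PROOF. For small $\varepsilon>0$, the polynomial $G-\varepsilon\sum_{j=0}^N\lambda^{2j}$ is nonnegative, and hence a sum of squares. So $G(\lambda)=\sum_{j,l=0}^N\Gamma_{jl}\lambda^{j+l}$ for a strictly positive definite matrix $\Gamma$. Let $B_j\subset\mathcal Y$ be a small ball about a point where $T=z/n+jh$. Put $\chi_j=I_{B_j}/P_{s_0}(Y_1\in B_j)$ and

$$g(x)=\sum_{j,l}\Gamma_{jl}\chi_j(y_1)\chi_l(y_2)\prod_{i\ge3}\chi_0(y_i).$$

By independence, $E_\theta g\ge cE_\theta|g|>0$ for every $\theta\in\Theta$, where $c>0$ depends only on $\Gamma$. So $\tilde R(\theta)=E_\theta[gw]/E_\theta g$ is bounded by $1/c$ on all of $\Theta$.

Suppose $\nu_0(\tilde R)<0$ and $\nu_1(\tilde R)<1$. Choose a bounded $\psi$ with $\inf\psi>0$ such that $\phi=\tilde R+\psi$ has $\nu_0(\phi)=0$ and $\nu_1(\phi)=1$. Then $\hat\phi=w$ and

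$$E_\theta[g(\phi(\theta)-w)]=\psi(\theta)E_\theta g,$$

contrary to Lemma 2.1(a). If $\nu_0(\tilde R)>0$ and $\nu_1(\tilde R)>1$, use $\tilde R-\psi$ and $-g$ instead. Thus $\tilde R$ satisfies (10). As the balls shrink, $\tilde R\to R$ boundedly on $S$. □

LEMMA A.2. *The function $w$ is not affine.*

PROOF. Suppose $w$ has constant slope $a\ne0$. Fix $\zeta$ with $\operatorname{Im}\zeta>0$. For small $h$, take $G(\lambda)=|\lambda-e^{h\zeta}|^{2N}$. Then

$$R(\theta)=w(z)+2Na\operatorname{Re}\frac{h}{1-e^{h(\zeta-\theta)}}.$$

The fraction is bounded in modulus by $h/\sin(h\operatorname{Im}\zeta)$. Letting $h\to0$ shows that (10) holds for $R=w(z)+2Na\operatorname{Re}(\theta-\zeta)^{-1}$.

Take $\zeta=c(-1+\mathrm i)$. As $c\to\infty$, we have $c\operatorname{Re}(\theta-\zeta)^{-1}\to1/2$ boundedly. So, for large $c$, this function has positive integral under both $\nu_0$ and $\nu_1$. Then (10) fails for large $N$. □

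LEMMA A.3. *Let $A,B$ be linear functionals on the real polynomials such that $A(J)B(J)\le0$ whenever $J\ge0$ on $\mathbb R$. Then one of the following holds:*

(i) *$A(J)B(J')\le0$ for all $J,J'\ge0$;*

(ii) *$B=-cA$ for some $c>0$.*

PROOF. Suppose (i) fails. After changing both signs if necessary, there are $J,J'\ge0$ with $A(J)>0$ and $B(J')>0$. Work among polynomials of degree at most $2N$, for any large $N$, and perturb $J,J'$ into the interior of the nonnegative cone. Since $A\le0$ near $J'$ and $A\ne0$, we have $A(J')<0$.

So $A$ vanishes at an interior point between $J$ and $J'$, and changes sign across its kernel there. It follows that $B$ vanishes on a relatively open part of that kernel. Hence $B=-cA$ on this space, with $c>0$. The spaces are nested, so $c$ does not depend on $N$. □

PROOF OF PROPOSITION A.1. For $j=0,1$, let

$$S_j=\Big\{s\in S:\int(\theta-s)^{-2}\,\nu_j(d\theta)=\infty\Big\}.$$

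By differentiation of measures, $\liminf_{r\downarrow0}\nu_j([s-r,s+r])/r>0$ for $\nu_j$-a.e. $s$. Hence $\nu_j(S_j)=1$.

Fix $s\in S_0$ and $t\in S_1$. Let $G\ge0$ be a polynomial whose real zeros are exactly $e^{hs}$ and $e^{ht}$, and define $W$ as in Lemma A.1. We claim that

$$W(s)W(t)\le0.\tag{11}$$

Apply (10) to $G+\varepsilon$, for which $R_\varepsilon=(W+\varepsilon w(z))/(G(e^{h\theta})+\varepsilon)$. Outside neighborhoods of $s$ and $t$, these functions are uniformly bounded. If $W(s)$ and $W(t)$ are both positive, Fatou's lemma gives $\nu_0(R_\varepsilon)\to\infty$ and $\nu_1(R_\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. If both are negative, both integrals tend to $-\infty$. Either case contradicts (10), which proves (11).

If $s=t$, take $G=h^{-2}(\lambda-e^{hs})^2$ and let $h\to0$. Then (11) gives $w''\equiv0$, contrary to Lemma A.2. So $S_0$ and $S_1$ are disjoint, and $d=t-s\ne0$.

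Let $\partial$ denote differentiation in $z$. For a polynomial $J$ that is positive on $\mathbb R$, take

$$G(\lambda)=h^{-4}(\lambda-e^{hs})^2(\lambda-e^{ht})^2J((\lambda-1)/h)$$

and let $h\to0$. The difference quotients in (11) converge to derivatives, giving $A(J)B(J)\le0$, where

$$A(J)=J(\partial)\big[e^{sz}\partial^2(\partial-d)^2w\big](z),\qquad B(J)=J(\partial)\big[e^{tz}\partial^2(\partial+d)^2w\big](z).$$

By continuity this holds for all $J\ge0$, so Lemma A.3 applies at each $z\in I$.

Suppose (i) holds at every $z$. Take $J(\theta)=(\theta-s+d)^2$ and $J'(\theta)=(\theta-t-d)^2$. Then $A(J)$ and $B(J')$ are both positive multiples of $\partial^2(\partial^2-d^2)^2w(z)$, which must therefore vanish. Hence

$$w=a_0+a_1e^{dz}+a_2e^{-dz},\tag{12}$$

where the $a_j$ are affine functions of $z$.

Suppose instead that (ii) holds at some $z$. Then all derivatives of

$$(\partial-s)^2(\partial-t)^2\big[(ce^{sz}+e^{tz})w\big]$$

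vanish there. By analyticity this function is identically zero, so

$$w=a_0+\frac{a_1}{c+e^{dz}},\qquad c>0,\tag{13}$$

again with real affine $a_0,a_1$.

Since $w$ is not affine, it determines $|d|$. In (12), $w$ is entire and $|d|$ is the modulus of an exponent that actually occurs. In (13), $w$ has poles spaced $2\pi/|d|$ apart. Thus $|t-s|$ is the same for all $s\in S_0$ and $t\in S_1$. Both sets are therefore finite, and they consist of atoms.

Because the sets are disjoint, $q_t/q_s$ is a positive multiple of $w/(1-w)$. By Corollary 3.1, this nonconstant function is nondecreasing if $t>s$ and nonincreasing if $t<s$. So the sign of $t-s$ is also the same for all pairs. It follows that $\nu_0$ and $\nu_1$ are point masses, at $s$ and $t$, and that $0<w<1$.

Finally, apply (10) with $G(\lambda)=J((\lambda-1)/h)$ and let $h\to0$. This gives

$$J(\partial)[e^{sz}w]\cdot J(\partial)[e^{tz}(w-1)]\le0\qquad\text{for all }J\ge0.$$

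Use Lemma A.3 once more. If (i) holds at $z$, then taking $J=1$ shows that the first functional is nonnegative and the second nonpositive on nonnegative polynomials. The choices $(\theta-s)^2$ and $(\theta-t)^2$ then give $w''(z)\ge0$ and $w''(z)\le0$. By Lemma A.2, this cannot happen at every $z$.

So (ii) holds somewhere, and analyticity gives $e^{tz}(1-w)=ce^{sz}w$ on $I$. The odds $w/(1-w)$ are thus proportional to $p_t/p_s$, and $Q$ is the posterior of a prior on $\{s,t\}$. □
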